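# On What a Learning Machine Must Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that learns a recursive function in the limit sees each value once and may have no room to keep it. Freivalds, Kinber, and Smith measured the long-term memory of such machines in bits and determined it for particular classes. We give a general formula for probabilistic machines reading data over a finite alphabet. For every recursively enumerable class, the memory needed after $n$ inputs is, up to an additive $O(\log n)$, the logarithm of the largest number of functions in the class that differ only in their first $n$ values. For arbitrary subclasses of such classes, and for all learning with a bounded number of mind changes, the memory needed is a Kolmogorov complexity of the past given the future. In every case, the optimum is attained by a rule for forgetting that knows nothing about the class. At the cost of a constant factor, the learner can dispense with short-term memory and accept its input in any order. Neither the allowance for error nor the hypothesis on the class can be dropped.

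Categories and Subject Descriptors: F.1.2 [**Computation by Abstract Devices**]: Modes of Computation—*probabilistic computation*; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Theory

Additional Key Words and Phrases: inductive inference, memory limited learning, Kolmogorov complexity, hashing

## 1. *Introduction*

A learner that cannot store all of its experience must decide what to discard. Freivalds, Kinber, and Smith [1995] made this decision a subject of complexity theory by charging a machine for every bit that it carries from one datum to the next. They exhibited tasks that need constant, logarithmic, and linear memory, with a hierarchy in between. Behind these examples lies a general question: given a learning task, how much must be remembered, and what?

Our answer is that a probabilistic learner must remember as much about the past as the future will fail to tell it, and no more. For a class $U$, let $v_U(n)$ be the largest number of functions in $U$ that agree on all arguments $x\ge n$. For functions with values in a fixed finite set, we prove the following.

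1. A recursively enumerable class can be learned with $g(n)+O(\log n)$ bits if and only if $\log v_U(n)\le g(n)+O(\log n)$ (Corollary 5.6).
2. Characterizations of the same precision, in terms of Kolmogorov complexity, hold for all subclasses of such classes and for all learning with boundedly many mind changes (Theorem 5.5).
3. For these tasks, selecting the relevant information saves at most $O(\log n)$ bits. One rule for updating the memory, independent of the task, matches every learner with a given memory bound (Corollary 5.7).
4. For space constructible bounds, up to a constant factor and a logarithmic term, short-term memory is unnecessary and no input order is harder than the natural one. Here memory is measured against the largest argument read (Theorem 6.1).

The upper bounds are the difficult direction. The learner does not have the future when it discards the past, and when the future arrives, it has no room for that either.

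## 2. *Identification in the Limit*

Fix $A=\{0,\dots,a-1\}$ with $a\ge2$, and put $b=\lceil\log a\rceil$. Logarithms are binary. A *class* is a nonempty set of recursive functions from $\mathbb N$ to $A$. We identify a function with its infinite string of values, and write $f[m,n)$ and $f[n,\infty)$ for segments of this string. Let $\varphi_0,\varphi_1,\dots$ be an acceptable programming system.

An inductive inference machine reads $f(0),f(1),\dots$ and from time to time outputs a program, called a conjecture. It *identifies* $f$ if its last conjecture, or the limit of its infinitely many conjectures, exists and computes $f$ [Gold 1967]. The collection of classes identifiable by deterministic machines is $EX$. If at most $k$ changes of conjecture are allowed, the collection is $EX_k$.

A class is *recursively enumerable* (r.e.) if it equals $\{\psi_1,\psi_2,\dots\}$ for a uniformly recursive sequence of total functions. $NUM$ is the collection of all subclasses of r.e. classes. It contains, for example, every class of primitive recursive functions. It coincides with $PEX$, the collection of classes identifiable by machines that conjecture only total programs [Case and Smith 1983].

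We write $t'$ for the jump of an infinite string $t$, and $K$ for the halting set. We use two standard facts [Rogers 1967]. A relation is $\Sigma_2$ in $t$ if and only if it is r.e. in $t'$, uniformly in $t$. If $t$ is recursive, then $t'$ is computable from $K$, uniformly in a program for $t$.

## 3. *Limited Memory Learning*

Most work on forgetful learners limits the number of examples or conjectures retained [Wiehagen 1976; Case et al. 1999; Kleinberg et al. 2026]. Freivalds et al. [1995] counted bits instead. Besides their hierarchy, they found a class learnable with probability 1 in constant memory that requires logarithmic memory deterministically. They asked about the trade-off between long- and short-term memory, about erasing short-term memory after every bit, and about worst-case input orders. Ambainis [1995] found a class learnable with logarithmic long-term memory for which sublinear long-term memory forces short-term memory beyond every recursive bound. Kinber and Stephan [1995] studied memory bounds for language learning. Flammarion et al. [2026] showed that polynomial space suffices to learn the language of an $s$-state automaton up to a finite difference, while exact identification needs exponential space. Their result also points to finite differences as the expensive part of learning. We know of no earlier formula for the memory requirement of a general class.

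Our methods come from compression with side information [Slepian and Wolf 1973; Orlitsky 1990; Muchnik 2002]. The closest result is that of Bauwens and Zimand [2019], who construct a universal probabilistic compressor with logarithmic overhead. Their compressor has the whole string before it, and their decompressor has the side information. Streaming versions of Slepian–Wolf coding [Draper et al. 2014] limit the rate of transmission rather than the memory. In our setting, one machine with one small memory plays both roles, and the side information must itself be compressed. Universality of a different kind, for linear sketches of turnstile streams, was proved by Li et al. [2014].

We now fix the model. A machine has a *long-term memory*, which is a binary string and is initially empty. In one *step*, it receives this string and the next value of $f$. Using fair coins and an unlimited *short-term memory*, it computes a new long-term memory and possibly a conjecture. Nothing else survives the step. In particular, the machine pays for any coin tosses or counters that it keeps. If a step never ends, the run *stalls* and outputs nothing more.

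A *bound* is a nondecreasing recursive function $g$. We write $U\in EX:g\langle p\rangle$ if there is a machine such that, for each $f\in U$, with probability at least $p$, the machine identifies $f$ and holds at most $g(n)$ bits after $n$ steps, for all $n$. For $EX_k:g\langle p\rangle$, the successful runs must also make at most $k$ mind changes. The machines we construct obey their memory bounds on all runs.

The symbol $g^+$ stands for $g(n)+c\lceil\log(n+2)\rceil$ for some constant $c$, which may differ between occurrences. We write $u\preceq g$ if $u\le g^+$.

Functions of unbounded range can be presented as strings of binary numerals and delimiters. Our theorems then apply as they stand, provided that short-term memory is erased after each symbol. This is the alternative model proposed by Freivalds et al. If erasure occurs only after each whole numeral, the upper bounds survive but the lower bounds need not, since one conjecture can carry away a numeral of any length.

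Let $C^X$ denote plain Kolmogorov complexity relative to the oracle $X$, for a fixed optimal oracle machine. Our three measures of a class are

$$v_U(n)=\max_t\,\bigl|\{\sigma\in A^n:\sigma t\in U\}\bigr|,$$

$$\rho_U(n)=\max_{f\in U}C^{f[n,\infty)}\bigl(f[0,n)\bigr),\qquad \rho'_U(n)=\max_{f\in U}C^{(f[n,\infty))'}\bigl(f[0,n)\bigr).$$

Thus $\rho_U$ measures the information needed to compute the past from the future. The measure $\rho'_U$ is the information needed to do so in the limit.

## 4. *Preliminary Results*

It is convenient to replace complexities by lists. A *list system* assigns a set $W(n,t)\subseteq A^n$ to each $n\ge1$ and each infinite string $t$. It is *$g$-bounded* if always $|W(n,t)|\le2^{g(n)}$. It *covers* $f$ if $f[0,n)\in W(n,f[n,\infty))$ for all $n\ge1$, and it covers a class if it covers each member. It is $\Sigma_i$ if the relation $\sigma\in W(n,t)$ is $\Sigma_i$ in $t$, uniformly.

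**PROPOSITION 4.1.** *Let $g$ be a bound.*

1. *$\rho_U\preceq g$ if and only if a $g^+$-bounded $\Sigma_1$ list system covers $U$.*
2. *$\rho'_U\preceq g$ if and only if a $g^+$-bounded $\Sigma_2$ list system covers $U$.*
3. *If $U$ is r.e., then $\rho'_U\preceq g$ if and only if $\log v_U\preceq g$.*

PROOF. For a bound $h$, the sets $\{\sigma\in A^n:C^t(\sigma)\le h(n)\}$ form an $(h+1)$-bounded $\Sigma_1$ system. Conversely, given $t$, a member of a $\Sigma_1$ list $W(n,t)$ is described by $n$ and its position in the enumeration of the list. This proves (1). Replacing $t$ by $t'$ proves (2).

For (3), any system covering $U$ has a list of size at least $v_U(n)$ at length $n$. In the other direction, if $U=\{\psi_1,\psi_2,\dots\}$, then

$$W(n,t)=\{\sigma\in A^n:\exists e\,\forall x\ \psi_e(x)=(\sigma t)(x)\}$$

is a $\Sigma_2$ system covering $U$, with lists of size at most $v_U(n)$. □

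The next proposition is the general lower bound. Say that program $e$ *displays* $\sigma\in A^n$ if $\varphi_e(x)=\sigma(x)$ for all $x<n$. This relation is r.e., and a program displays at most one string of each length.

**PROPOSITION 4.2.** *Let $p>0$ be rational. If $U\in EX:g\langle p\rangle$, then $U$ is covered by a $\Sigma_2$ system with*

$$|W(n,t)|\le (2/p)(an+1)\,2^{g(n)+1}.$$

*If $U\in EX_k:g\langle p\rangle$, then $U$ is covered by a $\Sigma_1$ system satisfying the same inequality with $an+k+1$ in place of $an+1$.*

PROOF. Let $M$ be the learner. Fix $n$ and $t$, and let $q$ range over binary strings of length at most $g(n)$. For $s\in A$ and $\sigma\in A^n$, let $\mu(q,s,\sigma)$ be the probability that one step of $M$, from memory $q$ on input $s$, outputs a program displaying $\sigma$. Let $\nu(q,\sigma)$ be the probability that $M$, started from $q$ and fed $t$, converges to a program displaying $\sigma$. Put

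$$w(\sigma)=n\sum_{q,s}\mu(q,s,\sigma)+\sum_q\nu(q,\sigma),\qquad W(n,t)=\{\sigma:w(\sigma)>p/2\}.$$

Since $\sum_\sigma w(\sigma)\le(an+1)2^{g(n)+1}$, the size bound holds.

Suppose that $\sigma t\in U$. A successful run on $\sigma t$ either makes its last conjecture within the first $n$ steps or makes some conjecture later. The two terms of $w(\sigma)$ bound the probabilities of these two cases. Hence $w(\sigma)\ge p$, and $W$ covers $U$.

The numbers $\mu$ are effectively approximable from below. The event defining $\nu$ says that, at some step, a program displaying $\sigma$ is output and no different program is output afterwards. This event is $\Sigma_2$ in $t$ and the coin tosses. It is therefore an effective increasing union of sets that are effectively closed relative to $t$. The measures of these sets are uniformly computable from $t'$. So $w$ is approximable from below with oracle $t'$, and $W$ is $\Sigma_2$.

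For $EX_k$, let $\nu(q,\sigma)$ instead be the probability that one of the first $k+1$ distinct conjectures made from $q$ on $t$ displays $\sigma$. Then $\sum_\sigma\nu(q,\sigma)\le k+1$, and $\nu$ is approximable from below with oracle $t$. The rest is unchanged. □

No converse can hold for learners that never fail. The following example adapts the league problem of Orlitsky [1990]. Over the alphabet $\{0,1,\#\}$, let $U_L$ consist of all strings $x(\#\sigma\#\tau)^\infty$, where $\sigma,\tau\in\{0,1\}^m$, $m\ge1$, and $x\in\{\sigma,\tau\}$. This class is r.e. Two members that agree almost everywhere have the same $\sigma$ and $\tau$, so $v_{U_L}(n)\le2$.

**PROPOSITION 4.3.** *If $U_L\in EX:g\langle1\rangle$, then $g(m)\ge m-3$ for all $m$.*

PROOF. For each memory and input symbol, fix one outcome of a step that has positive probability, counting a stall as an outcome. For $x\in\{0,1\}^m$, follow these outcomes on input $x$. Let $q(x)$ be the resulting memory, or $\bot$ after a stall. This finite run has positive probability. Hence it obeys the bound, and it continues to success almost surely on every member of $U_L$ extending $x$. There are at most $2^{g(m)+1}$ possible values of $q(x)$.

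Suppose that $q(\sigma)=q(\tau)$ with $\sigma\ne\tau$. Almost every continuation on $(\#\sigma\#\tau)^\infty$ must then succeed for two different functions, so it outputs nothing. Thus a program displaying $\sigma$ was already output while $\sigma$ was read. At most $3\cdot2^{g(m)+1}$ programs occur in the fixed outcomes from memories within the bound. Counting separately the strings that do and do not share their value of $q$, we get $2^m\le4\cdot2^{g(m)+1}$. □

## 5. *Tight Bounds on Long-Term Memory*

Our upper bound separates remembering from learning. A fixed device, the *recorder*, compresses the input and keeps a short *diary*. All knowledge of the class goes into a second algorithm that reads the diary.

Ordinary hashing would lose a constant factor, since the random seed must be stored beside the hash value. We therefore begin with a hash function that has a short seed and can be evaluated in one pass, within a prescribed amount of memory at every position.

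Fix integers $\ell\ge0$, $m\ge1$, $k_1,\dots,k_m\ge0$, $\lambda\ge\ell+bm$, and a power of two $N\ge\lambda+2$. Put

$$Z_i=\{0,1\}^\ell\times A^i,\qquad Y_0=\{0,1\}^\ell,\qquad Y_i=\{0,1\}^{k_i+\log N+3}\quad(i\ge1).$$

Let $R$ be a set of $N^2$ seeds. Maps $h_i:R\times Y_{i-1}\times A\to Y_i$ determine maps $H^i_r:Z_i\to Y_i$ by

$$H_r^0(y)=y,\qquad H^i_r(zs)=h_i\bigl(r,H^{i-1}_r(z),s\bigr).$$

Write $H_r=H_r^m$. Call $S\subseteq Z_m$ *thin* if, for every $1\le i\le m$ and $u\in A^{m-i}$, at most $2^{k_i}$ members of $S$ end with $u$. Subsets of thin sets are thin.

**LEMMA 5.1.** *From the parameters one can compute $h_1,\dots,h_m$ such that, for every thin $S$ and uniformly random $r\in R$,*

$$\mathbb E_r\bigl(|S|-|H_r(S)|\bigr)\le m|S|/N.$$

PROOF. Suppose that $h_1,\dots,h_{i-1}$ have been chosen, and put $P^i_r(zs)=(H^{i-1}_r(z),s)$. We seek $h_i$ such that

$$\sum_{r\in R}\bigl(|P^i_r(T)|-|H^i_r(T)|\bigr)\le N|T|\quad\text{for all }T\subseteq Z_i\text{ with }|T|\le2^{k_i}.\tag{1}$$

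Choose $h_i$ uniformly at random, and fix such a $T$ of size $d\ge1$. Reveal the values $h_i(r,x)$, for $r\in R$ and $x\in P^i_r(T)$, one at a time. There are at most $N^2d$ of them. The left side of (1) counts those that repeat an earlier value with the same $r$. Whatever has been revealed, the next value is a repetition with probability at most $d/|Y_i|\le1/(8N)$. The probability of at least $Nd$ repetitions is therefore at most

$$\binom{N^2d}{Nd}(8N)^{-Nd}\le(\mathrm e/8)^{Nd}\le2^{-Nd}.$$

There are at most $2^{\lambda d}$ sets of size $d$. Thus (1) fails with probability at most $\sum_{d\ge1}4^{-d}<1$, and exhaustive search finds a suitable $h_i$.

Now let $S$ be thin. For $z\in Z_i$ and $u\in A^{m-i}$, put $\Gamma^i_r(zu)=(H^i_r(z),u)$ and $S_u=\{z\in Z_i:zu\in S\}$. Then

$$|\Gamma_r^{i-1}(S)|-|\Gamma_r^i(S)|=\sum_{u\in A^{m-i}}\bigl(|P^i_r(S_u)|-|H^i_r(S_u)|\bigr).$$

By thinness, (1) applies to each $S_u$. So the expectation of this difference is at most $\sum_u|S_u|/N=|S|/N$. Summing over $i$ proves the lemma, because $\Gamma^0_r$ is injective and $|\Gamma^m_r(S)|=|H_r(S)|$. □

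Lemma 5.1 concerns an average member of $S$. We must recover every member, given only an enumeration of $S$. For this we adapt the layering argument of Musatov et al. [2011]. As in Bauwens and Zimand [2019], a short fingerprint will then select the right string from a list.

**LEMMA 5.2.** *There is an algorithm that, given the parameters, $r\in R$, $y\in Y_m$, and an enumeration of a thin set $S$, enumerates a list $L(r,y)$ of at most $\lambda+1$ strings. For each fixed enumeration and each $z\in S$,*

$$\Pr_r\bigl[z\notin L(r,H_r(z))\bigr]\le 2m/N.$$

PROOF. Put $\eta=2m/N$. Assign the members of $S$ to levels $0,1,\dots$ as they first appear. A new string $z$ goes to the first level for which

$$\Pr_r\bigl[H_r(z)=H_r(z')\text{ for some }z'\text{ already on that level}\bigr]\le\eta.$$

An empty level always qualifies. The assignment is effective and does not depend on the given seed. Let $L(r,y)$ contain the first string $z$ of each level with $H_r(z)=y$, when there is one. The probability bound is immediate.

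It remains to count the levels. Let $S_d$ consist of the strings on levels $d$ and above. The number $|S_d|-|H_r(S_d)|$ counts the members of $S_d$ that collide with an earlier member of $S_d$. Each member of $S_{d+1}$ does so with probability greater than $\eta$. By Lemma 5.1, $\eta|S_{d+1}|\le m|S_d|/N$, so $|S_{d+1}|\le|S_d|/2$. Since $|S|\le2^\lambda$, at most $\lambda+1$ levels are used. □

We now define the recorder for a bound $g$ and an error $0<\varepsilon<1$. Since lists are subsets of $A^n$, we may replace $g(n)$ by $\min(g(n),bn)$. Put $n_0=0$ and, for $j\ge1$,

$$n_j=2^{2^j},\qquad N_j=n_j^{\,c},\qquad\lambda_j=(b+c+3)n_j.$$

The integer $c$ is chosen so large that $N_j\ge\max(a,\lambda_j+2)$ for all $j$, and $\sum_j5\lambda_j^2/N_j\le\varepsilon$.

In *epoch* $j$, the recorder reads $f[n_{j-1},n_j)$. It begins with the string $y_{j-1}$ left by the previous epoch, where $y_0$ is empty. It draws a fresh seed $r_j$ and computes, one symbol at a time,

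$$y_j=H_{r_j}(z_j),\qquad\text{where }z_j=\bigl(y_{j-1},\,f[n_{j-1},n_j)\bigr).$$

The maps are those of Lemma 5.1 for $\ell=|y_{j-1}|$, $m=n_j-n_{j-1}$, $k_i=g(n_{j-1}+i)$, $\lambda=\lambda_j$, and $N=N_j$. These parameters are admissible, since $\ell+bm\le bn_j+cn_j+3\le\lambda_j$. The maps are recomputed in short-term memory at each step.

The recorder also takes a fingerprint of $z_j$, a technique going back to Freivalds [1977]. Let $\pi_j$ be the least prime above $N_j$, and draw $\xi_j$ uniformly from $\{0,\dots,N_j-1\}$. Regard the $\ell+m$ digits of a string $z$ as the coefficients of a polynomial, and let $F_j(z)$ be its value at $\xi_j$ modulo $\pi_j$. Horner's rule computes $F_j(z_j)$ in one pass. Two distinct strings have the same fingerprint with probability at most $\lambda_j/N_j$. The $j$th *entry* of the diary is

$$\bigl(r_j,\ \xi_j,\ F_j(z_j)\bigr).$$

After $n$ steps, the recorder stores $n$, the completed entries, the entry in progress, and the current hash value. Entry $j$ has $O(2^j)$ bits, and $n_j\le(n+1)^2$ during epoch $j$. The total is therefore $g(n)+O(\log n)$ bits.

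A *reader* is a deterministic algorithm, with no memory limit, that reads the diary and outputs conjectures. Any reader can be attached to the recorder at no cost in long-term memory. At step $n$, simulate the reader afresh for $n$ steps, stopping if it needs an unfinished entry, and output its latest conjecture. The simulated computation grows without bound as $n$ increases. The resulting machine thus has the same limit as the reader and makes no more mind changes.

To analyze the diary, fix a function $f$, a $g$-bounded $\Sigma_1$ or $\Sigma_2$ system $W$ covering $f$, and partial recursive functions $\psi_1,\psi_2,\dots$. Put $t_j=f[n_j,\infty)$. For $\sigma\in A^{n_j}$, let $z_j(\sigma)$ be the value that $z_j$ would take on input $\sigma$ with the same seeds $r_1,\dots,r_{j-1}$. Define

$$S_j=\bigl\{\sigma\in A^{n_j}:\ \sigma[0,n)\in W\bigl(n,\sigma[n,n_j)\,t_j\bigr)\text{ for all }1\le n\le n_j\bigr\}.$$

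This set contains $f[0,n_j)$. A fixed algorithm enumerates it from $t_j$ in the $\Sigma_1$ case, and from $t_j'$ in the $\Sigma_2$ case.

The image $z_j(S_j)$ is thin. Indeed, for $n_{j-1}<n\le n_j$, the members of $S_j$ ending with a given $u\in A^{n_j-n}$ have their prefixes in $W(n,ut_j)$, so there are at most $2^{g(n)}$ of them. Let $L_j=L(r_j,y_j)$ be the list that Lemma 5.2 produces from the induced enumeration of $z_j(S_j)$.

Call a run *good* if the following hold for every $j\ge1$.

(a) $z_j\in L_j$.

(b) No other member of $L_j$ has the fingerprint $F_j(z_j)$.

(c) If $e\le j$, the string $\psi_e[0,n_j)$ is defined and lies in $A^{n_j}$, and $z_j(\psi_e[0,n_j))$ has the fingerprint $F_j(z_j)$, then $z_j(\psi_e[0,n_j))=z_j$.

**LEMMA 5.3.** *A run is good with probability at least $1-\varepsilon$.*

PROOF. Condition on $r_1,\dots,r_{j-1}$. This fixes $z_j$ and the enumeration of $z_j(S_j)$. By Lemma 5.2, (a) fails with probability at most $2\lambda_j/N_j$.

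Now condition on $r_j$ as well. Conditions (b) and (c) compare $z_j$ with at most $\lambda_j+1+j$ fixed strings, and $\xi_j$ is still uniform. They fail with probability at most $(\lambda_j+1+j)\lambda_j/N_j$. The total for epoch $j$ is at most $5\lambda_j^2/N_j$, and these numbers sum to at most $\varepsilon$. □

The first consequence is that a machine with little memory can eventually recall everything it has seen. The information that it seems to have lost is supplied by later data.

**THEOREM 5.4.** *Let $W$ be a $g$-bounded $\Sigma_1$ list system. There is an algorithm that, for every recursive $f$ covered by $W$, with probability at least $1-\varepsilon$, prints $f(0),f(1),\dots$ when given the diary of $f$.*

PROOF. Take $\psi_e=\varphi_e$. The algorithm dovetails two rules over all $j$.

*Rule 1.* Search for $e\le j$ such that $\varphi_e[0,n_j)$ is defined, lies in $A^{n_j}$, and $z_j(\varphi_e[0,n_j))$ has the recorded fingerprint. If one is found, accept $z_j(\varphi_e[0,n_j))$ as the value of $z_j$.

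*Rule 2.* Once a value of $z_{j+1}$ has been accepted, extract $y_j$ from it and enumerate $L_j$. Answer each oracle question about $t_j$ from the accepted values of $z_{j+1},z_{j+2},\dots$, waiting when necessary. Accept as $z_j$ a member of $L_j$ with the recorded fingerprint.

Consider a good run. By induction on time, every accepted value is correct. For Rule 1, this is (c). For Rule 2, the value $y_j$ and all oracle answers so far are correct, so (b) applies.

Let $e\ge1$ be a program for $f$. Rule 1 eventually succeeds for every $j\ge e$. If $z_i$ is eventually accepted for every $i>j$, then every oracle question of Rule 2 for $j$ is eventually answered, and by (a) the rule succeeds. By downward induction from $e$, every $z_j$ is accepted. These strings contain all the values of $f$. □

We can now prove the main theorem.

**THEOREM 5.5.** *Let $g$ be a bound and $0<\varepsilon<1$.*

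1. *For every $U\in NUM$, the following are equivalent:*
   - *$U\in EX:g^+\langle p\rangle$ for some $p>0$;*
   - *$\rho'_U\preceq g$;*
   - *$U\in EX:g^+\langle1-\varepsilon\rangle$.*
2. *For every $U\in EX_k$, the same equivalence holds with $EX_k$ in place of $EX$ and $\rho_U$ in place of $\rho'_U$.*
3. *For every $U\in EX$, the condition $\rho'_U\preceq g$ is necessary, and $\rho_U\preceq g$ is sufficient, for $U\in EX:g^+\langle1-\varepsilon\rangle$.*

PROOF. All the necessity statements follow from Propositions 4.1 and 4.2.

Suppose that $\rho_U\preceq g$, and let $M$ be a deterministic machine identifying $U$. Take a $g^+$-bounded $\Sigma_1$ system covering $U$, and use the recorder for this bound. The reader prints $f$ by Theorem 5.4 and feeds it to $M$. On a good run, it makes exactly the conjectures of $M$. This proves sufficiency in (2) and (3).

For (1), let $\psi_1,\psi_2,\dots$ be a uniformly recursive sequence of total $A$-valued functions that includes $U$. Take a $g^+$-bounded $\Sigma_2$ system covering $U$, and again use the recorder for this bound. Consider a good run on $f\in U$.

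Call $e$ *plausible* if $z_j(\psi_e[0,n_j))$ has the recorded fingerprint for every $j\ge e$. Every $\psi$-index of $f$ is plausible. Since the $\psi_e$ are total, each entry can be checked effectively. Hence the least plausible $e$ can be found in the limit from the diary. For this $e$, condition (c) gives $z_j(\psi_e[0,n_j))=z_j$ for all $j\ge e$. We therefore know $z_e$ and a program for $t_{e-1}$, although $\psi_e$ may differ from $f$ at earlier arguments.

The following computation with oracle $K$ repairs those arguments. For $j=e-1,\dots,1$, suppose that $z_{j+1}$ and a program for $t_j$ are known. Then $y_j$ is known, and $K$ answers all questions about $t_j'$. Enumerate $L_j$ until a member with the recorded fingerprint appears. By (a) and (b), one does appear, and it is $z_j$. This gives a program for $t_{j-1}$. The computation ends with a program for $t_0=f$.

At stage $s$, the reader finds the least $e$ not refuted by the first $s$ entries. It runs the above computation for $s$ steps, using as oracle the part of $K$ enumerated in $s$ steps, and outputs the result if there is one. The true computation halts and asks finitely many questions. So at all sufficiently late stages, the reader reproduces it and outputs the same correct program. Lemma 5.3 completes the proof. □

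**COROLLARY 5.6.** *Let $U$ be r.e., let $g$ be a bound, and let $0<p<1$. Then*

$$U\in EX:g^+\langle p\rangle\iff\log v_U\preceq g.$$

PROOF. Combine Theorem 5.5(1) with Proposition 4.1(3). □

**COROLLARY 5.7.** *For each bound $g$ and all $p,\varepsilon>0$, there is one recorder, using $g(n)+O(\log n)$ bits, such that every class in $NUM\cap EX:g\langle p\rangle$ is identified with probability at least $1-\varepsilon$ by some reader of its diary. For each fixed $k$, the same holds for $EX_k\cap EX_k:g\langle p\rangle$, with at most $k$ mind changes.*

PROOF. The list sizes in Proposition 4.2 do not depend on the class. The recorder in the proof of Theorem 5.5 depends only on these sizes, the alphabet, and $\varepsilon$. □

Several further consequences are immediate. Within $NUM$, any positive success probability can be raised to $1-\varepsilon$ for an additive $O(\log n)$ bits, whereas running copies of a learner would multiply its memory. Since $\rho'_{U\cup V}=\max(\rho'_U,\rho'_V)$, the union of two classes in $NUM$ costs the larger of their memory bounds, up to the same term. Finally, $U_L$ is learnable with probability $1-\varepsilon$ in $O(\log n)$ bits, while deterministic machines need $n-3$ bits. Randomization can thus take a class from the top of the deterministic hierarchy down to logarithmic memory.

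## 6. *Input Order and Short-Term Memory*

The recorder above needs the natural input order and a large short-term memory. Both needs disappear if we give up a constant factor.

In this section, the pairs $(x,f(x))$ arrive bit by bit, each pair once, in an arbitrary order. Let $n$ be one more than the largest argument so far, including the one being read. For the natural order, this agrees with our earlier use of $n$.

**THEOREM 6.1.** *Let $g$ be a bound computable in space $O(g(n)+\log(n+2))$, and let $p,\varepsilon>0$. Every $U\in NUM\cap EX:g\langle p\rangle$ is identified with probability at least $1-\varepsilon$, in every order, by a machine whose total work space is $O(g(n)+\log(n+2))$. The same holds, with at most $k$ mind changes, for $U\in EX_k\cap EX_k:g\langle p\rangle$.*

PROOF. Put $G(n)=g(n)+\lceil\log(n+1)\rceil$ for $n\ge1$. Proposition 4.2 gives a system $W$ of the appropriate kind covering $U$, with $|W(n,t)|\le2^{c_0G(n)}$ for a constant $c_0$.

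We use a new diary. Let $n_j$ be the number of $n\ge1$ with $G(n)<2^j$. Then $n_0=0$ and $n_j<2^{2^j}$. *Block* $j$ is the possibly empty interval $[n_{j-1},n_j)$. Thus $x$ lies in block $j$ exactly when $2^{j-1}\le G(x+1)<2^j$.

Let $z_j$ and $z_j(\sigma)$ be the restrictions of $f$ and $\sigma$ to block $j$. Put $N_j=2^{c2^j}$ for a large integer $c$, and choose $\pi_j$ and $\xi_j$ as before. Entry $j$ is $(\xi_j,F_j(z_j))$, where

$$F_j(z)=\sum_{x\text{ in block }j}z(x)\,\xi_j^{\,x}\bmod\pi_j.$$

Let $L_j$ consist of the restrictions to block $j$ of the members of $W(n_j,t_j)$. For an empty block, it consists of the empty string.

Condition (a) always holds. Conditions (b) and (c) fail with total probability at most

$$\sum_{j\ge1}\bigl(2^{c_02^j}+j\bigr)\,2^{2^j}/N_j,$$

which is at most $\varepsilon$ for large $c$. The readers in Theorems 5.4 and 5.5 use only (a)–(c) and the ability to enumerate $L_j$ from $t_j$ or $t'_j$. They therefore work for this diary, with $r_j$ and $y_j$ omitted.

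It remains to keep the diary in the stated space. Let $J$ be the largest block number encountered. For each $j\le J$, store $\pi_j$, $\xi_j$, the partial sum for $F_j$, and the number of arguments received from block $j$. Trial division and modular arithmetic for block $j$ take $O(2^j)$ space. The total is $O(2^J)=O(G(n))$.

For $j<J$, the size of block $j$ can be found by evaluating $G$ at arguments at most $n$. Hence the machine can tell when entry $j$ is finished. Every entry is eventually finished, and its value does not depend on the order. After each pair, simulate the reader afresh for only $\lceil\log n\rceil$ steps, stopping if it needs an unfinished entry, and output its latest conjecture. This takes $O(\log n)$ further space, preserves the limit, and adds no mind changes. □

Freivalds et al. [1995] showed that an unusual order can be much easier than the natural one. For the tasks of Theorem 6.1, no order is much harder. Nor do these tasks admit, for probabilistic learners, a trade-off of the kind found by Ambainis [1995].

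## 7. *Classes Outside NUM*

For a general class in $EX$, the necessary and the sufficient conditions of Theorem 5.5(3) differ by one jump. We show that the necessary condition can be very far from sufficient. The proof combines the idea of the nonunion theorem [Blum and Blum 1975] with the usual information bound for retrieving one bit of a string from a short message.

**THEOREM 7.1.** *There is a class $U\in EX$ over three symbols, with $v_U(n)=1$ and $\rho'_U(n)=O(\log n)$, such that $U\in EX:g\langle p\rangle$ with $p>1/2$ implies $g(n)=\Omega(n)$.*

PROOF. A *record* is a binary string followed by $\#$. Let $\langle w\rangle$ encode $w\in\{0,1,\#\}^*$ with two bits per symbol. The record $0\langle w\rangle\#$ is a *report* of $w$. A record $1\alpha\beta\#$ with $|\alpha|=|\beta|$ is a *test*. It is *positive* if $\alpha$ and $\beta$ have a 1 in a common position, and *negative* otherwise.

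For a finite sequence $w$ of records, let $w^*$ be obtained by forever appending a report of the string built so far. An infinite sequence of records is *candid* if it contains infinitely many reports, and each of its prefixes is a prefix of all but finitely many of the reported strings. Every $w^*$ is candid. Let $U$ consist of

- all $w^*$ such that $w$ contains a positive test, and
- all candid $f$ that contain no positive test and begin with $0^e\#$, where $\varphi_e=f$.

To identify $U$, conjecture $e$ until a positive test appears, and from then on use identification by enumeration on the r.e. class of all $w^*$. Any tail of a candid string determines the whole string, and computes it in the limit. Hence $v_U(n)=1$ and $\rho'_U(n)=O(\log n)$.

Suppose that $M$ witnesses $U\in EX:g\langle p\rangle$, where $p>1/2$ and $\liminf g(n)/n=0$.

*Claim.* Every finite sequence $w$ of records has an extension $\hat w$, formed by adding a negative test and one or more reports of extensions of $w$, with the following property. With probability greater than $1/2$, while reading the added part, $M$ outputs a program that halts with a value different from $\hat w(x)$ on some $x<|\hat w|$.

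To prove the claim, put $\delta=(p-1/2)/4$. Choose $m$ such that $n=|w|+1+m$ satisfies

$$\sqrt{2(g(n)+1)/m}\le\delta\qquad\text{and}\qquad3n\,2^{g(n)+1}\le\delta\,2^{m-1}.$$

Let $\alpha$ be uniform in $\{0,1\}^m$. Let $Q$ be the memory of $M$ after reading $w1\alpha$, or $\bot$ if the run has stalled or exceeded its bound. The variable $Q$ takes at most $2^{g(n)+1}$ values. As the bits of $\alpha$ are independent, the mutual informations satisfy $\sum_iI(\alpha_i;Q)\le g(n)+1$. By Pinsker's inequality, there is an $i$ such that the distributions of $Q$ given $\alpha_i=0$ and given $\alpha_i=1$ are within statistical distance $\delta$. Let $\beta\in\{0,1\}^m$ have its only 1 in position $i$.

List the $2^{m-1}$ strings with $i$th bit 1 as $\alpha^1,\alpha^2,\dots$. We build sequences of reports $T_0,T_1,\dots$, starting with $T_0$ empty. Given $T_{d-1}$, the function

$$f_d=(w1\alpha^d\beta\#T_{d-1})^*$$

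is in $U$. Extend $T_{d-1}$ to $T_d$ by one or more of the next reports of $f_d$. Take so many that, with probability at least $p-\delta$, the machine obeys its bound through step $n$ and outputs a program for $f_d$ by the end of $T_d$. Let $T$ be the last of these sequences. All its reports are of extensions of $w$.

A program for $f_d$ displays $w1\alpha^d$. As in Proposition 4.2, the probabilities of outputting such a program within the first $n$ steps, while obeying the bound, sum over $d$ to at most $3n2^{g(n)+1}$. Their average is therefore at most $\delta$.

Let $E$ be the event that $Q\ne\bot$ and that $M$, continuing from $Q$ on $\beta\#T$, outputs a program with value 1 at the position occupied by $\alpha_i$. We have shown that $\Pr[E\mid\alpha_i=1]\ge p-2\delta$. This event depends on $\alpha$ only through $Q$. Hence

$$\Pr[E\mid\alpha_i=0]\ge p-3\delta>1/2.$$

For some $\alpha$ with $\alpha_i=0$, the string $\hat w=w1\alpha\beta\#T$ proves the claim.

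The property in the claim is r.e., so a suitable $\hat w$ can be found effectively from $w$. Start with $w_0=0^e\#$ and put $w_{s+1}=\hat w_s$. The limit is a total function, computable uniformly in $e$. By the recursion theorem, we may choose $e$ to be a program for it. The limit has no positive test. It is candid, because all reports after $w_s$ are of extensions of $w_s$. So it belongs to $U$.

At each stage, $M$ outputs a wrong program with probability greater than $1/2$. By the reverse Fatou lemma, it outputs wrong programs infinitely often with probability at least $1/2$. This contradicts $p>1/2$. □

## 8. *Conclusions*

For probabilistic learning of classes in $NUM$, and for probabilistic learning with boundedly many mind changes, the long-term memory requirement is determined up to $O(\log n)$ bits. It is the information about the past that the future does not supply. For r.e. classes, it is found by counting finite variants. The optimal rule for forgetting is the same for all tasks with a given memory bound.

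Our results say nothing below logarithmic memory, and they do not bound the time to convergence. Proposition 4.3 and Theorem 7.1 show that the same formula cannot serve for deterministic learners or for all of $EX$. We have not characterized those cases. For arbitrary input orders, we do not know whether the constant factor in Theorem 6.1 can be removed. It also remains to determine the worst-case memory when pairs may be repeated, or when memory is measured against the number of bits read instead of the largest argument.
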